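\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cen}{Cen}

\allowdisplaybreaks

\title{\bf Lower Bounds for Envy-Free House Allocation\\ under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study house allocation with $n$ agents whose strict rankings of the houses are uniformly random. When the rankings are mutually independent, linearly many houses are known to make an envy-free assignment likely. We show that this fails by a polynomial factor under $k$-wise independence, for every constant $k\ge2$. For large $n$ and $2\le k\le c\log n/\log\log n$, where $c>0$ is an absolute constant, we construct exactly $k$-wise independent rankings of $\lfloor n^{1+1/(8k)}\rfloor$ houses that never admit an envy-free assignment. Conversely, for fixed $k$, any $\omega(n^{1+1/(k-1)})$ houses suffice with high probability, and for $k=2$ this quadratic bound is tight. We also show that the degree of independence needed to guarantee an envy-free assignment with high probability from $\Theta(n\log n)$ houses is $\Theta(\log n/\log\log n)$.
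\end{abstract}

\section{Introduction}

An instance of the \emph{house allocation problem} consists of $n$ agents, $m\ge n$ houses, and a ranking of the houses for each agent. An assignment gives every agent a house of her own and leaves the other houses empty. It is \emph{envy-free} if nobody prefers the house of another agent to hers. \citet{GSV19} showed how to decide in polynomial time whether such an assignment exists. They also proved that if the rankings are strict, uniformly random and independent, then $O(n\log n)$ houses make existence likely. \citet{MS21} removed the logarithm and located the transition at $m=en$, which settles the threshold in that model.

In this paper, we ask how far the hypothesis of these theorems can be weakened. Call a random preference profile \emph{$k$-wise independent} if the rankings of any $k$ agents are independent and uniformly distributed over all strict rankings. Envy is a relation between two agents, and with strict rankings the algorithm of Gan et al.\ only ever discards a house because two agents compete for it. One might therefore expect a small value of $k$ to be enough. Pairwise independence does give something: all favorite houses are distinct with probability at least $1-\binom n2/m$, so $\omega(n^2)$ houses suffice.

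However, envy-freeness can be ruled out by a group of agents no two of whom have much in common. Suppose that there are nine houses, and six agents whose rankings begin with
\[
1\succ2\succ3,\quad 4\succ5\succ6,\quad 7\succ8\succ9,\quad 1\succ4\succ7,\quad 2\succ5\succ8,\quad 3\succ6\succ9.
\]
In any assignment, there are two agents who prefer the lowest-numbered occupied house to all other occupied houses, and one of them is envious. We show that obstructions of this kind can be hidden perfectly from every set of $k$ agents. For all sufficiently large $n$, we prove the following.
\begin{itemize}
\item If $m\le\lfloor n/4\rfloor^2$, some pairwise independent profile \emph{never} admits an envy-free assignment (Theorem~\ref{thm:pairwise}). The quadratic bound above thus has the right order.
\item If $2\le k\le c\log n/\log\log n$ for a suitable constant $c>0$, and $m\le n^{1+1/(8k)}$, some $k$-wise independent profile never admits an envy-free assignment (Theorem~\ref{thm:main}). This is our main result.
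\item If $m\ge 2Cn$ for a suitable constant $C$, and $k\ge2$, every $k$-wise independent profile admits an envy-free assignment except with probability at most $m(Cn/m)^k+12/m$ (Theorem~\ref{thm:upper}).
\end{itemize}
Hence, for constant $k\ge2$, the number of houses needed in the worst case is $n^{1+\Theta(1/k)}$. Moreover, the degree of independence required by the $n\log n$ theorem of Gan et al.\ is $\Theta(\log n/\log\log n)$ (Corollary~\ref{cor:loglog}).

We are not aware of earlier work on envy-free house allocation under limited independence. The best lower bound that we know of for this setting is the bound $(e-o(1))n$ inherited from \citet{MS21}. For the allocation of bundles, \citet{DGKPS14} allow correlation between agents but draw the items independently, while \citet{BHPV23} and \citet{Man26} allow general valuations but rename the items independently for each agent. Pairwise independent inputs to pricing and matching problems were studied by \citet{CGLW21}. Closer in spirit to our results are the lower bounds on the independence required by hashing schemes \citep{CK09,PT16} and by properties of random graphs \citep{AN08}.

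Our construction repairs a distribution that is not $k$-wise independent. \citet{AGM03} and \citet{OZ18} do this for random bits by mixing in a second distribution, and \citet{KOS18} do it by drawing some of the bits from a compensating distribution. We also use compensating variables, which in our case are additional agents. The difficulty is that each variable is an entire ranking, and that we can afford far fewer agents than there are houses.

\section{Our Results}

Throughout, $2\le k\le n$, logarithms are natural, and $[d]=\{1,\dots,d\}$. We write $(N)_j=N(N-1)\cdots(N-j+1)$. We begin with the upper bound, against which our constructions should be measured. Its proof counts small witnesses of failure, as in the analysis of cuckoo hashing \citep{PR04}.

\begin{theorem}\label{thm:upper}
Let $C=6e\cdot2^{12}$ and $m\ge2Cn$. For every $k$-wise independent profile, the probability that there is no envy-free assignment is at most $m(Cn/m)^k+12/m$.
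\end{theorem}

\begin{proof}
Let the agents reveal their rankings from the top, one house per step. An agent may reveal her next house if she has revealed none so far, or if her most recent house has also been revealed by someone else. If at some point neither condition holds for any agent, then giving each agent her most recent house is envy-free.

For a set $S$ of agents, let $t(S)$ be the number of houses they have revealed, counted with multiplicity, and let $\rep(S)$ be $t(S)$ minus the number of distinct houses among them. Join two agents by an edge if they have revealed a common house. Call a connected component $S$ \emph{tame} if $|S|<k$ and $\rep(S)\le|S|$. Every house that an agent has revealed, except possibly her most recent one, has been revealed at least twice. Hence a tame component satisfies $t(S)\le|S|+2\rep(S)\le3|S|<m$.

Initially all components are tame. If there is no envy-free assignment, some step must therefore create a component $S$ that is not. The first such $S$ arises from at most two tame components, so $|S|\le2k-2$ and $t(S)\le3|S|+1$. If $|S|<k$, then $\rep(S)\ge|S|+1$. Otherwise, a connected subset $S'\subseteq S$ of size $k$ has $\rep(S')\ge k-1$ and $t(S')\le6k$. In both cases, there are $v$ agents and nonempty prefixes of their rankings, of total length at most $6v$, that contain at least $r$ repetitions, where either $v<k$ and $r=v+1$, or $v=k$ and $r=k-1$.

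There are $\binom nv$ choices for the agents, at most $2^{6v}$ for the lengths, and at most $2^{6v}$ for the places of $r$ repetitions. The $v$ rankings are independent. If we expose the prefixes entry by entry, each entry repeats an earlier one with conditional probability at most $6v/m$. The probability for given $v$ and $r$ is thus at most
\[
\binom nv2^{12v}\left(\frac{6v}m\right)^r\le\left(\frac{Cn}m\right)^v\left(\frac{6v}m\right)^{r-v}.
\]
The total is at most $m(Cn/m)^k+\sum_{v\ge1}2^{-v}\cdot6v/m$, as claimed.
\end{proof}

For fixed $k$, the bound tends to $0$ when $m=\omega(n^{1+1/(k-1)})$. It also tends to $0$ when $k\ge\log_2n$ and $m\ge4Cn$.

We now turn to lower bounds, for which two observations will be useful. First, if a $k$-wise independent profile never admits an envy-free assignment, both properties persist when we delete a fixed set of houses or add agents with independent uniform rankings. It therefore suffices to construct a profile with at least as many houses, and at most as many agents, as required. Second, we only need to specify the beginning of each ranking. A \emph{list} is a sequence of distinct houses of some prescribed length. We complete each list to a ranking by appending the other houses in uniformly random order, independently for each agent. If any $k$ lists are independent and uniform, the resulting profile is $k$-wise independent.

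\begin{theorem}\label{thm:pairwise}
For all sufficiently large $n$ and all $n\le m\le\lfloor n/4\rfloor^2$, there is a pairwise independent profile that never admits an envy-free assignment.
\end{theorem}

\begin{proof}
Let $q=\lfloor n/4\rfloor$. We use the houses $[q]\times[q]$, lists of length $q$, and $4q$ agents in three independent groups. The lists of each group are relabeled by a uniformly random permutation of the houses, one permutation per group.

The first group has $2q$ agents. Before relabeling, there is one agent for each row and one for each column, who lists that row or column in increasing order. Given an assignment, take an occupied house $(i,j)$ that minimizes $i+j$. The agents of row $i$ and column $j$ both prefer it to every other occupied house, so the assignment is not envy-free.

Each of the other two groups has $q$ agents. Such a group draws $J\in\{0,\dots,q\}$ from a distribution $Q$ specified below. Its agents receive sets of $q$ houses that share a common core of size $J$ and are otherwise disjoint, which is possible since $J+q(q-J)\le q^2$. Each agent orders her set uniformly and independently.

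Let $\mathcal U_j$ be the uniform distribution over ordered pairs of lists with exactly $j$ common houses. A pair of independent uniform lists has distribution $\sum_jP(j)\,\mathcal U_j$, where $P$ is hypergeometric and $P(0),P(1)\to1/e$ as $q\to\infty$. Now add up the distributions of the pairs of lists over all ordered pairs of distinct agents in the first group. The common house of row $i$ and column $j$ is in place $j$ of the former list and in place $i$ of the latter, so all pairs of places occur equally often. The sum is therefore $\sum_jg_j\,\mathcal U_j$, where $g_0=2q(q-1)$, $g_1=2q^2$, and $g_j=0$ for $j\ge2$. The other two groups together contribute $2q(q-1)\sum_jQ(j)\,\mathcal U_j$.

There are $\tau=6q^2-4q$ ordered pairs within groups. Set
\[
Q(j)=\frac{\tau P(j)-g_j}{2q(q-1)}.
\]
These numbers sum to $1$, and they are nonnegative for large $q$ because $6/e>2$. With this choice, a random pair of agents within a group has independent uniform lists. So does every pair from different groups. Shuffling the agents uniformly at random completes the proof.
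\end{proof}

For general $k$ we follow the same plan: a small group of agents rules out envy-freeness, and the remaining agents cancel the correlations that it creates. We first construct the group (Lemmas~\ref{lem:order}--\ref{lem:density}), and then carry out the cancellation (Lemmas~\ref{lem:log}--\ref{lem:realize}).

\paragraph{Parameters.}
From now on, $n$ is large and $2\le k\le c\log n/\log\log n$, where $c\le1/128$ is a small absolute constant. For an integer $L$, put
\[
\ell=L+2,\qquad d=2^L,\qquad q=d\ell^{10},\qquad m=dq,
\]
and take the least $L$ for which $m\ge n^{1+1/(8k)}$. Then $m\le5n^{1+1/(8k)}$, $\ell=\Theta(\log n)$, $k\le\ell$, and $q=\ell^5\sqrt m$. Further, put
\[
N=\left\lceil m^{1/(1+2/(15k))}\right\rceil,\quad s=q\ell^4,\quad\lambda=8\ell,\quad\rho=\frac{\ell^3s}{\sqrt N},\quad K=\rho^k,\quad\delta=\frac K{\sqrt N}.
\]
The group will have at most $s$ agents, and each round of cancellation will use $2N$ agents. We write $X\lesssim Y$ if $X\le\ell^{O(k)}Y$, with an absolute constant in the exponent. A direct calculation gives
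\begin{equation}\label{eq:params}
n^{15/16}\le N\le6n^{1-1/(128k)},\qquad s\le N\le m,\qquad1\le K\lesssim N^{1/15}.
\end{equation}
Since $\ell^k\le n^{2c}$, we can choose $c$ so small that each of the finitely many factors $\ell^{O(k)}$ below is at most $N^{1/1000}$. In particular, $\delta\le1$.

\paragraph{The obstruction.}
The houses are the elements of $[d]\times[q]$, and we call $\{b\}\times[q]$ \emph{layer} $b$. Lists have length $d$, and $\Omega$ denotes the set of all lists. Each agent in the group will list one house from every layer. If everyone listed the layers in increasing order, a shared house would have the same place in all lists containing it, and this correlation would be too strong for our cancellation. The first lemma blurs the places while keeping part of the order. For $B=\{b_1<\dots<b_r\}\subseteq[d]$, let
\[
w(B)=\prod_{i=1}^r(b_i-b_{i-1}),\qquad\text{where }b_0=0\text{ and }w(\emptyset)=1.
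\]

\begin{lemma}\label{lem:order}
For every residue $\theta$ modulo $\ell$, there is a random ordering of $[d]$ with the following properties. Every $b\equiv\theta\pmod\ell$ precedes all larger numbers. For every $B\subseteq[d]$, the probability that $B$ occupies any given set of $|B|$ places is at most $\lambda^{|B|}/w(B)$.
\end{lemma}

\begin{proof}
For each dyadic interval $J=\{u2^t+1,\dots,(u+1)2^t\}\subseteq[d]$, where $0\le t\le L$, let $J^\circ$ consist of the elements of $J$ congruent to $\theta+t+1$ modulo $\ell$. The sets $J^\circ$ are pairwise disjoint and avoid the residue $\theta$. Independently for each $J$, draw a uniform number from $\{0,\dots,|J^\circ|\}$ and \emph{demote} that many of the smallest elements of $J^\circ$. There are at least $|J|/\ell$ possible values for this draw. Let $D$ be the set of demoted elements. Our ordering is $[d]\setminus D$ in increasing order, followed by $D$ in decreasing order. The first property is clear.

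The place of $b$ is $b-|D\cap[b]|$ if $b\notin D$, and $d+1-|D\cap[b]|$ if $b\in D$. Fix the set of places of $B=\{b_1<\dots<b_r\}$, and one of the $2^r$ possibilities for $B\cap D$. These determine the relative order of the elements of $B$, hence the place of each of them, and hence all the numbers $|D\cap(b_{i-1},b_i]|$. Each interval $(b_{i-1},b_i]$ contains a dyadic interval $J_i$ of length at least $(b_i-b_{i-1})/4$. Given all other draws, the draws for $J_1,\dots,J_r$ take the required values with probability at most $\prod_i\ell/|J_i|\le(4\ell)^r/w(B)$.
\end{proof}

Next, we choose the houses that each agent lists. Agent $i$ will have a residue $\theta_i$ and a \emph{transversal} $A_i$, that is, a set containing one house from each layer. She \emph{protects} the houses of $A_i$ in the layers $b\equiv\theta_i\pmod\ell$. For a set $S$ of agents, let $\rep_b(S)$ be $|S|$ minus the number of distinct houses that their transversals contain in layer $b$. Define
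\[
\rep(S)=\sum_b\rep_b(S),\qquad B(S)=\{b:\rep_b(S)>0\},\qquad a(S)=\frac{(\lambda\sqrt m)^{\rep(S)}}{N^{|S|/2}\,w(B(S))}.
\]
Note that $a(\emptyset)=1$. The number $a(S)$ measures how conspicuous the lists of $S$ would be among $N$ independent lists.

\begin{lemma}\label{lem:design}
There is a group $G$ of at most $s$ agents, with transversals and residues, such that
\begin{enumerate}[label=(\alph*)]
\item every house is protected by at least two agents;
\item $a(S)\le\delta$ for all $S\subseteq G$ with $1\le|S|\le k$;
\item for all $j,j'\ge0$ with $1\le j+j'\le k$,
\[
\sum_{\substack{S,S'\subseteq G\\|S|=j,\ |S'|=j'}}\frac{a(S)\,a(S')}{a(S\cap S')}\le\rho^{j+j'}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Give $s$ agents independent uniform transversals and residues. We first show that if $U=S\cup S'$ has at most $k$ elements, then
\begin{equation}\label{eq:expect}
\E\left[\frac{a(S)\,a(S')}{a(S\cap S')}\right]\le2N^{-|U|/2}.
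\end{equation}
Inserting a new element into a set $B$ multiplies $w(B)$ by $(1/g+1/g')^{-1}$, where $g$ and $g'$ are its distances to its two neighbors in $B\cup\{0,\infty\}$. This factor is at least $1/2$, and it does not increase as $B$ grows. Since $B(S\cap S')\subseteq B(S)\cap B(S')$, it follows for $B=B(S)\cup B(S')$ that
\[
w(B(S))\,w(B(S'))\ge w(B)\,w(B(S)\cap B(S'))\ge2^{-|B|}\,w(B)\,w(B(S\cap S')).
\]
The quantity $\rep_b(S)+\rep_b(S')-\rep_b(S\cap S')$ is zero for $b\notin B$. For $b\in B$ it is at most $\rep_b(U)$, because the number of distinct houses is submodular, and in this case $\rep_b(U)\ge1$. Summing over all possible sets $B$, we obtain
\[
\frac{a(S)\,a(S')}{a(S\cap S')}\le N^{-|U|/2}\sum_{B\subseteq[d]}\frac1{w(B)}\prod_{b\in B}\Big(2(\lambda\sqrt m)^{\rep_b(U)}\,\mathbf 1[\rep_b(U)\ge1]\Big).
\]
The layers are independent, $\Pr[\rep_b(U)=r]\le(k^2/q)^r$, and $k^2\lambda\sqrt m/q\le8/\ell^2$. Thus each factor in the product has expectation at most $32/\ell^2$. Moreover, $\sum_{|B|=r}1/w(B)\le(1+\log d)^r\le\ell^r$. As $\sum_{r\ge0}(32/\ell)^r\le2$, this proves~\eqref{eq:expect}.

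At most $s^u$ of the pairs in (c) have $|S\cup S'|=u$, so the sum in (c) has expectation at most $4(s/\sqrt N)^{j+j'}$. By Markov's inequality, (c) holds for all $j,j'$ except with probability $4(k+1)^2/\ell^3=o(1)$. The number of agents protecting a given house is binomial with mean $\ell^3$. Since $m=e^{O(\ell)}$, the Chernoff bound shows that with high probability every house has at least $\ell^3/2$ protectors.

Call a set \emph{bad} if it violates (b). By~\eqref{eq:expect} with $S'=\emptyset$, the expected number of bad sets is at most $K/\delta=\sqrt N$. Say that a set \emph{touches} a house if one of its transversals contains that house. By symmetry within a layer, the expected number of bad sets touching a given house is at most $k\sqrt N/q\le\ell^{-4}$. Disjoint sets of agents are independent, so the probability that $\ell$ pairwise disjoint bad sets touch the house is at most $\ell^{-4\ell}=o(1/m)$.

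Fix an outcome in which none of these failures occurs, and delete all agents in a maximal family of pairwise disjoint bad sets. Then (b) holds, and (c) is preserved. Each house loses at most $k\ell\le\ell^2$ protectors, so (a) holds as well.
\end{proof}

Fix such a group $G$. Independently for each $i\in G$, order the layers according to Lemma~\ref{lem:order} with residue $\theta_i$, and let $X_i\in\Omega$ list $A_i$ in this order. Let $\sigma$ be an independent uniform permutation of the houses. The list of agent $i$ is $Y_i=\sigma(X_i)$.

\emph{No profile containing the lists $Y=(Y_i)_{i\in G}$ admits an envy-free assignment.} Indeed, undo the relabeling and take an occupied house whose layer has the smallest index. An agent who protects it ranks only houses from earlier layers above it, and these are empty. By (a), at least one such agent does not receive the house.

To describe the correlations in $Y$, we equip every power of $\Omega$ with the uniform probability measure. All densities and $L^2$ norms refer to this measure. Let $f_S$ be the density of $(Y_i)_{i\in S}$, with $f_\emptyset=1$. A \emph{split} of the variables of a function $g$ is a partition into two nonempty sets $I$ and $J$. We write $\|g\|_{I,J}$ for the norm of the operator with kernel $g$, that is, the maximum of $\E[g\,\varphi(x_I)\,\psi(x_J)]$ subject to $\|\varphi\|_2=\|\psi\|_2=1$. It is at most $\|g\|_2$. The second part of the next lemma uses the eigenvalue multiplicity argument familiar from quasirandom groups \citep{Gow08}.

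\begin{lemma}\label{lem:density}
Let $S\subseteq G$ with $|S|\le k$. Then $\|f_S\|_\infty\le2N^{|S|}a(S)^2$. Moreover, for every split $(I,J)$ of $S$,
\[
\|f_If_J\|_2\le\|f_S\|_2\qquad\text{and}\qquad\|f_S-f_If_J\|_{I,J}\le\frac{\|f_S\|_2}{\sqrt{m-1}}.
\]
\end{lemma}

\begin{proof}
Suppose that $f_S(x)>0$, and let $O$ be the orbit of $x$ under relabeling of the houses. The lists in $x$ contain $u=d|S|-\rep(S)$ distinct houses. Since $(kd)^2/m\le\ell^{-8}$, we have $|O|=(m)_u\ge m^u/2$. Hence
\[
f_S(x)=\frac{|\Omega|^{|S|}}{|O|}\Pr[X_S\in O]\le2m^{\rep(S)}\Pr[X_S\in O].
\]
Let $B_i\subseteq B(S)$ be the set of layers in which agent $i$ shares her house with another agent of $S$. The orbit $O$ determines the set of places that these houses occupy in $X_i$. By Lemma~\ref{lem:order}, $\Pr[X_S\in O]\le\prod_{i\in S}\lambda^{|B_i|}/w(B_i)$. We have $\sum_i|B_i|\le2\rep(S)$. Each $b\in B(S)$ belongs to at least two sets $B_i$, and its distance to its predecessor in such a set is at least the corresponding distance in $B(S)$. Thus $\prod_iw(B_i)\ge w(B(S))^2$, which gives the first claim.

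Let $\mathcal T:L^2(\Omega^J)\to L^2(\Omega^I)$ have kernel $f_S$, and let $\mathcal P$ be the orthogonal projection of $L^2(\Omega^J)$ onto the functions that are invariant under relabeling. The kernel of $\mathcal{TP}$ is the density obtained by applying an additional uniform relabeling to the lists in $J$. Since $X_I$ and $X_J$ are independent, this kernel is $f_If_J$. Consequently, both $f_If_J$ and $f_S-f_If_J$ have $L^2$ norm at most $\|f_S\|_2$.

The operator $\mathcal T(1-\mathcal P)$ commutes with relabeling. If it is nonzero, its top right singular space is therefore a representation of the symmetric group on the houses that contains no trivial representation. It contains no sign representation either, because every point of $\Omega^J$ is fixed by a transposition of two unlisted houses. For $m\ge9$, every other irreducible representation has dimension at least $m-1$ \citep{Ras77}. So the top singular value has multiplicity at least $m-1$, while the squares of all singular values sum to at most $\|f_S\|_2^2$.
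\end{proof}

\paragraph{The cancellation.}
We record correlations by means of the decomposition of \citet{Hoe48}. For a function $g$ on $\Omega^j$, let $\Sym g$ be its average over all permutations of the variables, and let $\Cen g=(1-\E_1)\cdots(1-\E_j)g$, where $\E_i$ averages over the $i$th variable. Call $g$ \emph{centered} if $\E_ig=0$ for all $i$. Let $\mathcal A$ be the space of sequences $W=(W_0,\dots,W_k)$ in which $W_0$ is a real number and $W_j$ is a symmetric centered function on $\Omega^j$. With the product
\[
(VW)_j=\sum_{i=0}^j\Sym(V_i\otimes W_{j-i}),
\]
this is a commutative associative algebra with unit $1=(1,0,\dots,0)$. If $W_0=0$, then $W^{k+1}=0$, so the series for $\exp W$ and $(1+W)^{-1}$ are finite.

The \emph{signature} of a family $Y'$ of random lists, with marginal densities $f'_S$, is the element $Z(Y')\in\mathcal A$ given by
\[
Z(Y')_j=\sum_{|S|=j}\Sym\Cen f'_S.
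\]
By definition, \emph{the signature of a union of independent families is the product of their signatures}. Also, \emph{if a family of $n'\ge k$ lists has signature $1$, then after a uniform shuffle of the agents, any $k$ lists are independent and uniform}. To see this, let $F_j$ be the joint density of $j$ lists after the shuffle. Then $\Cen F_j=Z(Y')_j/\binom{n'}j=0$ for $1\le j\le k$. Applying $\prod_i(\E_i+(1-\E_i))$ to $F_k$ and expanding gives $F_k=\sum_{S\subseteq[k]}(\Cen F_{|S|})(x_S)=1$.

Our task is thus to find a family with signature $Z(Y)^{-1}$. We use norms of the kind that appear in moment inequalities for $U$-statistics \citep{GLZ00}. For a function $g$ of $j$ variables and a subset $I$ of these variables, put
\[
|g|_I=N^{-(j+|I|)/2}\max_{x_I}\|g(x_I,\cdot)\|_2.
\]
Let $\|g\|=\max_I|g|_I$. For $j\ge1$, let $\|g\|_*$ be the largest of the numbers $|g|_I$ with $I\ne\emptyset$ and the numbers $N^{-j/2}\|g\|_{I,J}$ with $(I,J)$ a split. Neither norm is increased by $\Sym$, and
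\[
\|g\|_*\le\|g\|\le\|g\|_\infty\le N^j\|g\|_*,\qquad\|g\otimes g'\|\le\|g\|\,\|g'\|,\qquad\|\Cen g\|\le2^j\|g\|.
\]
For $W\in\mathcal A$, let $\|W\|=\sum_{j\ge0}\|W_j\|$, which is submultiplicative, and let $\|W\|_*=\sum_{j\ge1}\|W_j\|_*$. Finally, let $\Gamma(W)$ be the largest product $\|W_{j_1}\|\cdots\|W_{j_r}\|$ over positive indices with sum at most $k$, including the empty product $1$. If $W_0=0$, then $\|\exp W\|\le2^k\,\Gamma(W)$.

The signature of $Y$ need not be close to $1$. However, it is close to the exponential of an element that is small in the weaker norm.

\begin{lemma}\label{lem:log}
There is $\Psi\in\mathcal A$ with $\Psi_0=0$ such that
\[
\|\Psi\|\lesssim K,\qquad\Gamma(\Psi)\lesssim K,\qquad\|\Psi\|_*\lesssim\delta K,\qquad\|Z(Y)-\exp\Psi\|\lesssim\delta K.
\]
\end{lemma}

\begin{proof}
For nonempty $S\subseteq G$, define the cumulant $\kappa_S$ by the equivalent systems of identities
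\begin{equation}\label{eq:cumulant}
f_S=\sum_\pi\prod_{T\in\pi}\kappa_T,\qquad\kappa_S=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{T\in\pi}f_T,
\end{equation}
where $\pi$ ranges over the partitions of $S$. Each list is uniform, so $\kappa_{\{i\}}=1$. For $|S|\ge2$, the function $\kappa_S$ is centered; this follows by induction from the first identity and $\E_if_S=f_{S\setminus\{i\}}$. Set $\Psi_0=\Psi_1=0$, and $\Psi_j=\sum_{|S|=j}\Sym\kappa_S$ for $2\le j\le k$.

For $I\subseteq S$ we have $\|f_S(x_I,\cdot)\|_2^2\le\|f_S\|_\infty f_I(x_I)$, so Lemma~\ref{lem:density} gives $|f_S|_I\le2a(S)a(I)$. Write $\bar a(S)=\sum_\pi\prod_{T\in\pi}a(T)$. By the second identity and Lemma~\ref{lem:design}(b), for $|S|=j$ we get
\[
\|\kappa_S\|\le(2k)^j\bar a(S),\qquad|\kappa_S|_I\le\delta(2k)^j\bar a(S)\quad\text{if }I\ne\emptyset.
\]
Lemma~\ref{lem:design}(c) with $j'=0$ implies that $\sum_{|S|=j}\bar a(S)\le(2\rho)^j$. Hence $\|\Psi_j\|\le(4k\rho)^j$, which proves the first two bounds.

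Let $(I,J)$ be a split of $S$. Replacing each $f_T$ by $f_{T\cap I}f_{T\cap J}$ in the second identity of~\eqref{eq:cumulant} gives zero. Indeed, the first identity for these new densities is solved by keeping $\kappa_T$ when $T$ lies on one side of the split and setting it to zero otherwise. Now make the replacements one factor at a time. Bound the difference in that factor in the operator norm, and the remaining factors in $L^2$. By Lemma~\ref{lem:density},
\[
N^{-j/2}\|\kappa_S\|_{I,J}\lesssim\bar a(S)/\sqrt m\le\delta\,\bar a(S).
\]
Summing over $S$ gives the third bound.

Applying $\Cen$ to the first identity of~\eqref{eq:cumulant} removes exactly the partitions that contain a singleton. On the other hand, $\exp\Psi$ is the sum of $\frac1{r!}\prod_{t=1}^r\Sym\kappa_{S_t}$ over all sequences $(S_1,\dots,S_r)$ of sets of size at least two and total size at most $k$. So the sequences of pairwise disjoint sets contribute exactly $Z(Y)$. The other sequences contribute at most $(2k)^k\sum\prod_t\bar a(S_t)$ in norm. Expanding each $\bar a(S_t)$ yields products $a(T_1)\cdots a(T_u)$ over sequences of nonempty sets of total size at most $k$, two of which intersect, with each sequence arising at most $2^k$ times. There are at most $2^kk^2$ choices for the sizes of the sets and the indices of an intersecting pair. By Lemma~\ref{lem:design}(b) and (c), the sum of $a(T)a(T')$ over intersecting sets of sizes $j$ and $j'$ is at most $\delta\rho^{j+j'}$. Each choice therefore contributes at most $\delta\rho^k$, which proves the last bound.
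\end{proof}

We need one more tool, a variant of the generalized H\"older inequality of \citet{Fin92}.

\begin{lemma}\label{lem:holder}
Let $g_0,\dots,g_r$ be functions of independent uniform variables in $\Omega$, where every variable is an argument of at least two of the functions. Let $I_t$ be the set of arguments of $g_t$ that occur in at least two earlier functions. Then
\[
\left|\E\prod_{t=0}^rg_t\right|\le\prod_{t=0}^r\max_{x_{I_t}}\|g_t(x_{I_t},\cdot)\|_2.
\]
Moreover, the factor for $g_t$ may be replaced by $\|g_t\|_{I,J}$ whenever each argument of $g_t$ occurs in exactly one other function, and the sets $I$ and $J$ of those that occur earlier and later, respectively, are both nonempty.
\end{lemma}

\begin{proof}
Call a variable \emph{simple} if it occurs in exactly two functions. Among the arguments of $g_0,\dots,g_t$, let $O_t$ be the set of those that have occurred once, and $H_t$ the set of non-simple ones that have occurred at least twice. Let $F_t$ be the average of $g_0\cdots g_t$ over all its other arguments, and put $\Phi_t=\E_{H_t}\|F_t\|_{L^2(O_t)}$. Then $\Phi_{-1}=1$ and $\Phi_r\ge|\E\prod_tg_t|$. It suffices to show that $\Phi_t$ is at most $\Phi_{t-1}$ times the factor for $g_t$.

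Fix the variables in $H_{t-1}$, which include $I_t$. The other arguments of $g_t$ form a set $I\subseteq O_{t-1}$ and a set $J$ of new variables. Passing from $t-1$ to $t$ averages over the simple variables of $I$ inside the norm, and over the other variables of $I$ outside it. By the inequalities of Minkowski and Cauchy--Schwarz, the result is at most
\[
\E_I\Big[\|F_{t-1}\|_{L^2(O_{t-1}\setminus I)}\,\|g_t\|_{L^2(J)}\Big]\le\|F_{t-1}\|_{L^2(O_{t-1})}\,\|g_t\|_{L^2(I\cup J)}.
\]
Averaging over $H_{t-1}$ proves the claim. If all arguments of $g_t$ are simple, then $F_t$ is obtained from $F_{t-1}$ by applying the operator with kernel $g_t$ to the variables in $I$. This gives the alternative factor.
\end{proof}

The next lemma is the core of the cancellation. It realizes $\exp W$ approximately as a signature, under conditions that do not depend on the sign of $W$ and that allow $\|W\|$ to be large.

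\begin{lemma}\label{lem:realize}
Let $W\in\mathcal A$ satisfy $W_0=0$, $\|W\|\le\mu$ and $\|W\|_*\le\eta$, where $\eta\le\mu$ and $\max\{\eta,\mu^2\eta\}\le N^{-1/50}$. Then there is a family $Y'$ of $2N$ random lists with
\[
\|Z(Y')-\exp W\|\lesssim\Gamma(W)\left((\mu^2\eta)^{2/3}+\frac{\mu^2}N\right)+N^{-5k^2}.
\]
\end{lemma}

\begin{proof}
The family consists of $N$ \emph{leaders}, with independent uniform lists $x_1,\dots,x_N$, and $N$ \emph{followers}. Define
\[
h(y)=\sum_{j=1}^k\frac1{N\cdot(N)_{j-1}}\sum_uW_j(x_u,y),
\]
where $u$ ranges over the ordered $(j-1)$-tuples of distinct leaders. Note that $\E_yh(y)=0$. Given the leaders, we would like the followers to draw their lists independently with density $1+h$. This function can be negative, so we first compute the signature of the resulting signed measure, and correct the sign at the end.

\emph{Step 1: The main terms.} Consider $r$ followers and a set $U$ of leaders, where $v=r+|U|\le k$. Call their variables \emph{observed} and those of the other leaders \emph{hidden}. The centered marginal density of the observed variables is $\Cen\E[h(y_1)\cdots h(y_r)\mid x_U]$. Expand it into terms indexed by tuples $u_1,\dots,u_r$, of lengths $j_1-1,\dots,j_r-1$. A term vanishes if some leader in $U$ occurs in no tuple, because of $\Cen$. It also vanishes if some hidden leader occurs in exactly one tuple, because each $W_j$ is centered. We discard these terms.

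If the tuples are pairwise disjoint, then $U$ must be their union. For given $j_1,\dots,j_r$, such terms add up to
\[
\binom Nr\frac{(N)_{j_1+\dots+j_r-r}}{\prod_tN\cdot(N)_{j_t-1}}\,W_{j_1}\cdots W_{j_r}.
\]
The coefficient equals $1$ for $r\le1$, and $(1+O(k^2/N))/r!$ for $r\ge2$. Together, these terms give $\exp W$, with an error of norm $\lesssim\Gamma(W)\mu^2/N$.

\emph{Step 2: The other terms.} Consider a term in which $z$ hidden leaders occur, and in which $r'\ge2$ of the tuples are \emph{linked}, meaning that they meet another tuple. Let $F$ be the average of $\prod_tW_{j_t}(x_{u_t},y_t)$ over the hidden variables. We claim that
\begin{equation}\label{eq:term}
\|F\|\le N^{j_1+\dots+j_r-v-z}\;\Gamma(W)\,(\mu^2\eta)^{r'/3}.
\end{equation}
Fix the values of a set $I$ of observed variables. Then $\|F(x_I,\cdot)\|_2=\E[g_0F]$ for some function $g_0$ of the other $v-|I|$ observed variables with $\|g_0\|_2=1$. Apply Lemma~\ref{lem:holder} to $g_0$, followed by the $r$ factors in an order to be chosen. Let $I'_t$ consist of the arguments of the $t$th factor that are fixed or occur in two earlier functions. This factor contributes at most $N^{(j_t+|I'_t|)/2}\nu_t$, where $\nu_t\le\|W_{j_t}\|\le\mu$. We can take $\nu_t\le\eta$ if $I'_t\ne\emptyset$, or if the operator norm may be used; in these cases, call the factor \emph{small}.

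Each hidden variable lies outside $I'_t$ for exactly two of the factors that contain it, and each observed variable that is not fixed does so for exactly one. Thus $\sum_t(j_t-|I'_t|)=2z+v-|I|$, and it follows that
\[
|F|_I\le N^{j_1+\dots+j_r-v-z}\prod_t\nu_t.
\]
The unlinked factors have disjoint sets of arguments, all of them observed, so the product of their numbers $\nu_t$ is at most $\Gamma(W)$. If the $r$ factors are ordered uniformly at random, each linked factor is small with probability at least $1/3$:
\begin{itemize}
\item If it has a fixed argument, it is always small.
\item If one of its arguments occurs in two other functions, possibly including $g_0$, it is small when it comes after both.
\item Otherwise, each of its arguments occurs in exactly one other function. Its follower variable occurs in $g_0$, and one of its leader variables occurs in another factor. When that factor comes later, the operator norm may be used.
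\end{itemize}
Hence some order makes at least $r'/3$ linked factors small, and~\eqref{eq:term} follows.

Group the terms by their \emph{shape}, that is, up to the names of the leaders and followers. Each shape accounts for at most $N^{v+z}$ terms, each of which is $\Sym\Cen F$ times a coefficient of at most $2N^{-(j_1+\dots+j_r)}$. To specify a shape, we give $r$, the numbers $j_t$ and the set of linked tuples. Then we say for each entry of a linked tuple whether it is a new observed leader, a new hidden leader, or a copy of a particular earlier entry. So there are at most $k(2k)^k(k^2+2)^{kr'}$ shapes with $r'$ linked tuples. Since $(k^2+2)^k(\mu^2\eta)^{1/3}\le1/2$, the sum over all $r'\ge2$ has norm $\lesssim\Gamma(W)(\mu^2\eta)^{2/3}$.

\emph{Step 3: Positivity.} Fix $y$ and the lists of a set $U$ of at most $k$ leaders. Let $p=1000k^2$, and expand $\E[h(y)^p\mid x_U]$ as above. In a nonzero term, each of the $z$ leaders outside $U$ that occur does so at least twice. Every factor has the fixed argument $y$ and is therefore small. Lemma~\ref{lem:holder} bounds the expectation of the product by $N^{j_1+\dots+j_p-z}\eta^p$. There are at most $(k(pk+k+1)^k)^p$ shapes, where now only the leaders outside $U$ may be renamed. Each has at most $N^z$ terms, with coefficients at most $2N^{-(j_1+\dots+j_p)}$. Therefore
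\[
\E[h(y)^p\mid x_U]\le2\big(k(pk+k+1)^k\eta\big)^p\le N^{-p/100}=N^{-10k^2}.
\]
Let $h_-=\max\{0,-1-h\}$, so that $h_-\le h^p$. We let the followers use the genuine density
\[
h^*=\frac{1+h+h_-}{1+\E_yh_-(y)}.
\]
Since $\|W_j\|_\infty\le N^j\|W_j\|_*$, both $|1+h|$ and $h^*$ are at most $N^k$. Also, $|h^*-(1+h)|\le h_-+N^k\,\E_yh_-(y)$, and at each point the right-hand side has expectation at most $2N^{k-10k^2}$ given $x_U$. Replacing the followers' densities one at a time, we see that every marginal density of at most $k$ lists changes pointwise by at most $2kN^{-9k^2}$. There are at most $(2N+1)^k$ such marginals, so the signature changes by at most $N^{-5k^2}$ in norm.
\end{proof}

We can now prove our main result. One application of Lemma~\ref{lem:realize} cancels most of the correlation in $Y$, further applications shrink the error, and $k$ final agents remove it altogether.

\begin{theorem}\label{thm:main}
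There is a constant $c>0$ such that the following holds for all sufficiently large $n$. If $2\le k\le c\log n/\log\log n$ and $n\le m\le n^{1+1/(8k)}$, then there is a $k$-wise independent profile with $n$ agents and $m$ houses that never admits an envy-free assignment.
\end{theorem}

\begin{proof}
We may work with the number of houses $m=dq$ fixed above. It suffices to extend $Y$ to a family of at most $n$ lists with signature $1$.

Take $\Psi$ from Lemma~\ref{lem:log}. By~\eqref{eq:params}, we can apply Lemma~\ref{lem:realize} to $W=-\Psi$ with
\[
\mu\lesssim N^{1/15},\qquad\Gamma(W)\lesssim N^{1/15},\qquad\eta\lesssim N^{-11/30},\qquad\mu^2\eta\lesssim N^{-7/30}.
\]
We obtain a family $Y'$ with $\|Z(Y')-\exp(-\Psi)\|\lesssim N^{-4/45}$, which we take to be independent of $Y$. We also have $\|Z(Y)-\exp\Psi\|\lesssim N^{-11/30}$ and $\|\exp(\pm\Psi)\|\lesssim N^{1/15}$. Since $\exp(\Psi)\exp(-\Psi)=1$, it follows that
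\[
\|Z(Y)Z(Y')-1\|\lesssim N^{-1/45}.
\]
The union of the two families thus has signature $1+\Delta$, with $\Delta_0=0$ and $\|\Delta\|\le N^{-1/50}$.

Suppose that $\|\Delta\|>N^{-k-1}$. Apply Lemma~\ref{lem:realize} to $W=-\Delta$, with $\mu=\eta=\|\Delta\|$ and $\Gamma(W)=1$, and add the resulting family independently. Since $\|(1+\Delta)\exp(-\Delta)-1\|=O(\|\Delta\|^2)$, the new signature is $1+\Delta'$ with $\|\Delta'\|\lesssim\|\Delta\|^2$. In particular, $\|\Delta'\|\le\|\Delta\|^{3/2}$. After $O(\log k)$ such rounds, we reach a signature $1+\Delta$ with $\|\Delta\|\le N^{-k-1}$.

Let $V=(1+\Delta)^{-1}$. Then $\sum_{j\ge1}\|V_j\|_\infty\le N^k\|V-1\|\le2/N$. Hence
\[
1+\sum_{j=1}^k\binom kj^{-1}\sum_{S\subseteq[k],\,|S|=j}V_j(x_S)
\]
is a probability density on $\Omega^k$, and since each $V_j$ is symmetric and centered, its signature is $V$. Adding $k$ agents with this joint density, independently of the others, makes the total signature exactly $1$.

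We have used $s+O(N\log k)+k=O(N\log\log n)$ agents at most. By~\eqref{eq:params} and $c\le1/128$, we have $N\le6n/\log n$, so this number is below $n$ for large $n$.
\end{proof}

Together, our bounds determine up to a constant factor how much independence is needed in the regime considered by \citet{GSV19}.

\begin{corollary}\label{cor:loglog}
Let $m=\Theta(n\log n)$. If $k\ge2\log n/\log\log n$, every $k$-wise independent profile admits an envy-free assignment with probability $1-o(1)$. If $2\le k\le c\log n/\log\log n$ and $n$ is large, some $k$-wise independent profile never admits one.
\end{corollary}

\begin{proof}
In the first case, the bound of Theorem~\ref{thm:upper} is at most $n^{-1+o(1)}$. In the second case, $n^{1/(8k)}\ge(\log n)^{16}$, so Theorem~\ref{thm:main} applies.
\end{proof}

Note that our lower bounds carry over to cardinal utilities. Let each agent draw $m$ values from a non-atomic distribution, independently of everything else, and attach them to the houses in the order of her ranking. Then the $km$ utilities of any $k$ agents are independent and identically distributed, exactly as in the model of Gan et al., and still no assignment is envy-free.

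Finally, two gaps remain. For fixed $k\ge3$, we have only located the exponent of the worst-case threshold between $1+1/(8k)$ and $1+1/(k-1)$; Theorem~\ref{thm:pairwise} shows that the upper end is correct for $k=2$. For a linear number of houses with a sufficiently large constant, the degree of independence required is $\Omega(\log n/\log\log n)$ and $O(\log n)$, and we do not know its exact order.

\end{document}
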